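\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Dopt}{\Delta_{\mathrm{opt}}}
\newcommand{\Ddi}{\Delta_{\mathrm{di}}}
\newcommand{\Dsi}{\Delta_{\mathrm{si}}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\begin{document}

\title{The Value of the Perceived Age in Query-Based Update Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A monitor that queries a finite continuous-time Markov chain (CTMC) under independent
random two-way delays can base its waiting time on both the state and the age of the
last reply. Liyanaarachchi, Ulukus and Akar optimized such policies, and also the
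simpler delay-independent policies, which ignore the age. We bound the gain from using
the age, uniformly in the number of states. The age can at most halve the error
probability under the maximum a-posteriori (MAP) estimator, and under the martingale
estimator if the chain is reversible. The factor two is attained in a slotted version
of the MAP problem. In contrast, the age can multiply the mean binary freshness (MBF) by
an unbounded factor. If waits are uncapped and the optimal MBF is at least $x$, the
worst-case MBF of the best delay-independent policy is $\Theta(x^2)$ as $x\to0$ under
the martingale estimator. It is $\Theta(x^{3/2})$ under the MAP estimator when the reply
delay has a non-increasing density. The matching examples are non-reversible chains with
exponential reply delays, and state-independent policies lose just as much on them.
\end{abstract}

\section{Introduction}
A scheduler that sends jobs to a remote machine acts on a delayed picture of that
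machine. The quality of this picture is commonly measured by the age of information
(AoI) or by a content-aware relative of it \cite{yates,survey}. For a Markov source
$X(t)$ with estimate $\hat X(t)$, a natural choice is the mean binary freshness (MBF),
\begin{align}
 \limsup_{\tau\to\infty}\frac1\tau\int_0^\tau \Pp\big(X(t)=\hat X(t)\big)\,dt .
\end{align}
One minus the MBF is the long-run error probability.

Liyanaarachchi, Ulukus and Akar \cite{source} studied the MBF of a continuous-time
Markov chain (CTMC) when both queries and replies are delayed. After a reply with state
$i$ and perceived age $d$, their monitor waits $W(i,d)$ time units and then queries
again. The optimal $W$ solves a semi-Markov decision process (SMDP) on the pairs
$(i,d)$, which they handle by discretizing the delay. They also give two simpler
solutions, namely the best \emph{state-independent} policy $W(d)$ and the best
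\emph{delay-independent} policy $W_i$. The latter requires only an SMDP on the states of
the source. The policies are compared numerically on binary chains.

In this work, we ask how far the delay-independent policy can be improved by using the
perceived age. One obstacle is that the waits determine which states get sampled.
Removing the age from a policy, for instance by averaging over it, can change the
distribution of the samples drastically. We control this distribution with a coupling in
which a delay-independent monitor samples the source exactly when a simulated age-aware
monitor receives its replies. Let $\Dopt$ be the optimal MBF and $\Ddi$ the best
delay-independent MBF. We prove the following.
\begin{itemize}
\item For all delay distributions and every cap on the waits,
$1-\Ddi\le2(1-\Dopt)$. This holds for every chain under the maximum a-posteriori (MAP)
estimator and for reversible chains under the martingale estimator. For other chains
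under the martingale estimator, it holds with the factor $4$.
\item Under the martingale estimator with uncapped waits, $\Ddi\ge\Dopt^2/64$.
\item Under the MAP estimator, $\Ddi\ge\Dopt^{3/2}/32$ if the reply delay has a
non-increasing density and the cap is at least twice the mean round-trip time. The same
exponent holds for any bounded density, with a constant that depends on the delays.
\item The exponents $2$ and $3/2$ cannot be improved. On the examples that show this, the
optimal policy beats both simpler solutions by an unbounded factor.
\end{itemize}
Two questions remain open. The factor $2$ is attained in slotted time, but for CTMCs we
only place the best constant between $1.17$ and $2$. For the MAP estimator with arbitrary
delay distributions, we only place the exponent between $3/2$ and $2$.

\section{Related Work}
Query-based sampling of CTMCs under binary freshness was introduced in \cite{akar}, with
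exponential inter-query times and instantaneous replies. The work in \cite{beyond} added
MAP-type estimators and state-dependent query rates. Every reply has age zero in these
models. The closest work to ours is \cite{source}, from which we take the model, the MBF
expression and the policy classes. It does not bound the gaps between these classes, and
we are not aware of a later bound on the value of the perceived age in its model.

For penalties that increase with the age alone, threshold waiting is optimal
\cite{sun,suncyr}, also under two-way delay \cite{pan}. In \cite{sun}, it is compared
numerically with constant waiting. The content of the samples plays no role there, so
the obstacle described above does not arise. In \cite{assaf}, adapting the sampling rate
to noisy observations of a CTMC is shown to give an unbounded gain in efficiency. That
result concerns knowledge of the state, whereas both monitors in our comparison see the
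state.

Missing age information has been studied for AoI scheduling in \cite{zhao} and for
admission control in \cite{bond}, which compares timestamped and delay-hidden
controllers. The loss caused by the observation delay itself in Markov decision
processes is studied in \cite{chen}.

We use several classical tools: derandomization of SMDP policies \cite{puterman},
Kingman's inequalities for return probabilities \cite{kingman}, Erlang approximations of
a deterministic clock, and an inequality in the spirit of the principle that Poisson
arrivals see time averages \cite{wolff}. We prove the forms that we need.

\section{System Model}
We follow \cite{source}. The source $X(t)$ is an irreducible CTMC on a finite set
$\mathcal S$, with generator $Q$, transition matrices $P(t)=e^{Qt}$ and stationary
distribution $\bm\pi$. A query reaches the source after a forward delay $Y$. The source is
sampled at that moment, and the reply arrives after a backward delay $D$. Each of the two
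delays is identically distributed across queries, and all delays are independent of each
other and of the source. We put $Z=Y+D$ and assume that $b=\E[Z]$ is positive and finite.
The distribution function of $D$ is $F^D$.

A \emph{waiting policy} is a bounded measurable function $W(i,d)$ with
$0\le W\le W_{max}$. The cap $W_{max}$ lies in $[0,\infty]$, and $W_{max}=\infty$ admits
every bounded function. We write $\Dopt$, $\Ddi$ and $\Dsi$ for the supremum of the MBF
over all policies, over those that depend only on $i$, and over those that depend only on
$d$. These three quantities always refer to the same cap and the same estimator.

Suppose that the latest received sample has value $i$ and was taken $t$ time units ago.
The martingale estimator outputs $i$, and the MAP estimator outputs a maximizer of
$P_{i,j}(t)$ over $j$. The estimate is correct with probability
\begin{align}
 r_i(t)=P_{i,i}(t)\quad\text{(martingale)},\qquad
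 r_i(t)=\max_jP_{i,j}(t)\quad\text{(MAP)}.
\end{align}
As in \cite{source}, delay independence restricts only the waiting rule, so the MAP
estimator still uses the age. Under the martingale estimator, a delay-independent monitor
needs no timestamps at all.

\section{Mean Binary Freshness}
In this section, we recall the MBF expression and state three lemmas. Fix a policy $W$.
The sampled states form a Markov chain with transition probabilities
$\tilde P_{i,j}=\E[P_{i,j}(D+W(i,D)+Y)]$. These are positive because $b>0$. Let $\bm\phi$
be the stationary distribution of $\tilde P$. Let $I\sim\bm\phi$, let $D,D',D''$ be
copies of the backward delay, and let $I,D,D',D'',Y$ be independent. Define
\begin{align}
 M=W(I,D)+Y,\qquad T=D+M,\qquad L=M+D''.
\end{align}
Thus, $T$ is the time between two samples, $L$ is the time between two replies, and
$\E[T]=\E[L]\ge b$. We run the source from $X(0)=I$, independently of the delays, so
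that $X(T)\sim\bm\phi$. By \cite[Theorem~1]{source}, the MBF of $W$ is
\begin{align}
 \Delta(W)=\frac1{\E[T]}\,\E\left[\int_D^{D+L}r_I(t)\,dt\right]. \label{eq:mbf}
\end{align}
If $W$ is state-independent, then $\bm\phi=\bm\pi$ \cite[Lemma~1]{source}.

The first lemma expresses the fact that a policy cannot change the time that the source
spends in each state.

\begin{lemma}\label{lem:occ}
For every policy, every $j\in\mathcal S$ and every $a\ge0$,
\begin{align}
 \E\left[\int_0^TP_{I,j}(t)\,dt\right]
 =\E\left[\int_{(D-a)^+}^{T+(D''-a)^+}P_{I,j}(t)\,dt\right]=\pi_j\,\E[T].
\end{align}
\end{lemma}

Next, let $J\in\mathcal S$ be a random state and let $H\in[0,W_{max}]$ be a random wait
with finite mean, such that $(J,H)$ is independent of $(D',Y,D'')$. We call the pair
\emph{balanced} if $\E[P_{J,k}(D'+H+Y)]=\Pp(J=k)$ for all $k$. A balanced pair describes
a randomized delay-independent policy in steady state. The next lemma is the standard
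fact that such randomization does not help.

\begin{lemma}\label{lem:rand}
Every balanced pair satisfies
\begin{align}
 \Ddi\ge\frac1{\E[H]+b}\,\E\left[\int_{D'}^{D'+H+Y+D''}r_J(t)\,dt\right].
 \label{eq:rand}
\end{align}
\end{lemma}

The third lemma is our main tool. It turns any policy into a balanced pair.

\begin{lemma}\label{lem:shift}
Let $W$ be any policy, and let $d_0\ge0$ satisfy $D\ge d_0$ almost surely. Then
$J=X(D-d_0)$ and $H=W(I,D)$ form a balanced pair. Consequently,
\begin{align}
 \Ddi\ge\frac1{\E[T]}\,\E\left[\int_{D'}^{D'+L}r_J(t)\,dt\right]. \label{eq:shift}
\end{align}
\end{lemma}

To interpret Lemma~\ref{lem:shift}, take $d_0=0$. Consider a simulated age-aware monitor
that experiences the backward delays of the real monitor one cycle later. Both monitors
use the same waits. The real monitor then samples the source exactly when the simulated
one receives a reply. The common wait is already determined at that moment, so it does
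not depend on the delay of the real reply. The lag between the two systems always equals
one backward delay and never accumulates. The three lemmas are proved in
Appendices~\ref{app:occ}--\ref{app:shift}.

\section{Delay-Independent Waiting Policies}
In this section, we give guarantees for the best delay-independent policy. The first one
concerns the error probability and is informative when $\Dopt$ is large. The other two
remain informative when $\Dopt$ is small.

\subsection{Error Probability}
\begin{theorem}\label{thm:two}
For all delay distributions and every $W_{max}\in[0,\infty]$,
\begin{align}
 1-\Ddi\le C\,(1-\Dopt),
\end{align}
where
\begin{enumerate}
\item[(a)] $C=2$ under the MAP estimator, for every source;
\item[(b)] $C=2$ under the martingale estimator, for every reversible source;
\item[(c)] $C=4$ under the martingale estimator, for every source.
\end{enumerate}
\end{theorem}

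The proof is given in Appendix~\ref{app:two}.

\begin{remark}
In cases (a) and (b), the SMDP with $|\mathcal S|$ states in \cite[Section~V-B]{source}
therefore approximates the minimum error probability within a factor of two, with no
discretization of $D$. Case (b) covers all the experiments in \cite{source}.
\end{remark}

\subsection{Freshness Under the Martingale Estimator}
\begin{theorem}\label{thm:mart}
Let $W_{max}=\infty$. Under the martingale estimator, $\Ddi\ge\Dopt^2/64$ for every source
and all delay distributions.
\end{theorem}

The proof, given in Appendix~\ref{app:mart}, considers the states whose samples earn
freshness at a rate of order $\Dopt$ or more. By Lemma~\ref{lem:occ}, their stationary
probability is also at least of order $\Dopt$. A delay-independent monitor can poll until
it finds such a state and then hold it. Each of these two steps contributes one factor of
$\Dopt$.

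\subsection{Freshness Under the MAP Estimator}
\begin{theorem}\label{thm:map}
Let $W_{max}\ge2b$. Under the MAP estimator, the following hold for every source and every
forward delay distribution.
\begin{enumerate}
\item[(a)] $\Ddi\ge\Dopt^2/12$ for every backward delay distribution.
\item[(b)] If, for some $d_0\ge0$, we have $D\ge d_0$ almost surely and $F^D$ is concave
on $[d_0,\infty)$, then $\Ddi\ge\Dopt^{3/2}/32$.
\item[(c)] If $D$ has a density bounded by $B$, then
$\Ddi\ge\Dopt^{3/2}/(72\sqrt{Bb})$.
\end{enumerate}
\end{theorem}

Part (b) covers a fixed propagation time plus any delay with a non-increasing density,
including exponential, uniform and Pareto delays. The proof is given in
Appendix~\ref{app:map}.

\section{Worst-Case Examples}
In this section, we show that the exponents $2$ and $3/2$ are optimal. We then examine the
constant in Theorem~\ref{thm:two}.

\subsection{A Source With an Internal Clock}
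Fix $\delta\in(0,1/2]$, $\kappa\in\{0,1/2\}$ and an integer $n$. A state $(k,l)$ consists
of a letter $k\in\{1,\dots,n\}$ and a phase $l\in\{0,\dots,n\}$. The phase moves around
the cycle $0\to1\to\dots\to n\to0$. It leaves phase $0$ at rate $1/\delta$ and every other
phase at rate $n$. The letter can change only at the transition $n\to0$. There, it is kept
with probability $\kappa$, and otherwise it is redrawn uniformly.

For large $n$, the phases $1,\dots,n$ act as a clock of duration one. They are too short
to be tracked, but they reveal when the next visit to phase $0$ will begin. To take a
sample during that visit, the monitor needs both the reading of the clock and the age of
this reading.

\begin{theorem}\label{thm:ex}
Let $Y=0$, let $D$ be exponential with mean one, and let $W_{max}\in[5/2,\infty]$. For
every $\delta\in(0,1/2]$ and all sufficiently large $n$, the following hold.
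\begin{enumerate}
\item[(a)] With $\kappa=1/2$ and the martingale estimator,
$\Dopt\ge\delta/800$ and $\max\{\Ddi,\Dsi\}\le3\delta^2$.
\item[(b)] With $\kappa=0$ and the MAP estimator,
$\Dopt\ge\delta^2/200$ and $\max\{\Ddi,\Dsi\}\le2\delta^3$.
\end{enumerate}
\end{theorem}

The proof is given in Appendix~\ref{app:ex}. In both cases,
$\Dopt/\max\{\Ddi,\Dsi\}\to\infty$ as $\delta\to0$. Hence, even the better of the two
simplified policies of \cite{source} does not guarantee a constant fraction of the optimal
MBF. Taking $\delta=800x$ or $\delta=\sqrt{200x}$, and using Theorems~\ref{thm:mart} and
\ref{thm:map}, we obtain the following.

\begin{corollary}
Let $W_{max}=\infty$. As $x\to0$, the infimum of $\Ddi$ over all systems with $\Dopt\ge x$
is $\Theta(x^2)$ under the martingale estimator. Under the MAP estimator, with backward
delays restricted to those of Theorem~\ref{thm:map}(b), it is $\Theta(x^{3/2})$.
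\end{corollary}

\subsection{The Factor Two}
Consider the slotted version of the model. The source is a discrete-time Markov chain,
delays and waits are integers, and a reply can be used in the slot in which it arrives.

\begin{proposition}\label{prop:slot}
In slotted time, let $Y=2$, let $D$ be uniform on $\{0,1\}$, and let $W_{max}\ge2$. There
is a six-state source for which, under the MAP estimator, $1-\Dopt=1/12$ and $1-\Ddi=1/6$.
\end{proposition}

The proof is given in Appendix~\ref{app:slot}. Any improvement of
Theorem~\ref{thm:two}(a) must therefore use a property of CTMCs that discrete-time chains
lack.

\begin{remark}
For CTMCs, the constant in Theorem~\ref{thm:two} must exceed $1.17$. Take the symmetric
binary chain with rate $\alpha\to0$, for which the two estimators coincide. Let $Y=0$,
$W_{max}=1$ and $D\in\{0,1\}$ with $\Pp(D=1)=1/5$. By \eqref{eq:mbf}, the error
probability is $\alpha(1+O(\alpha))\big(1/5+\E[T^2]/(2\E[T])\big)$, uniformly over
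policies. For a delay-independent policy,
$\E[T^2]/(2\E[T])\ge\sqrt{\mathrm{Var}(T)}\ge\sqrt{\mathrm{Var}(D)}=2/5$. For
$W=(1/3-d)^+$, this ratio is $13/42$. The quotient of the two errors is thus at least
$126/107-o(1)$.
\end{remark}

\section{Conclusion}
We have bounded what a waiting policy can gain from the perceived age. The gain in error
probability is at most a small constant factor. The gain in freshness is unbounded, and we
have found its exact worst-case order for uncapped waits, under the martingale estimator
with arbitrary delays and under the MAP estimator with non-increasing reply delay
densities. Future work includes finding the best constant in Theorem~\ref{thm:two} for
CTMCs, and deciding whether the exponent $3/2$ holds for every delay distribution.

\appendices
\section{Proof of Lemma \ref{lem:occ}}\label{app:occ}
Let $\bm v$ be the row vector with entries $v_j=\E[\int_0^TP_{I,j}(t)\,dt]$. Since
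$P'(t)=P(t)Q$, we have $\bm vQ=\bm\phi\tilde P-\bm\phi=\bm0$. The entries of $\bm v$ sum
to $\E[T]$, so irreducibility gives $\bm v=\E[T]\bm\pi$. The pairs $(X(T),D'')$ and
$(I,D)$ have the same distribution. Hence, by the Markov property,
\begin{align}
 \E\left[\int_T^{T+(D''-a)^+}P_{I,j}(t)\,dt\right]
 =\E\left[\int_0^{(D''-a)^+}P_{X(T),j}(t)\,dt\right]
 =\E\left[\int_0^{(D-a)^+}P_{I,j}(t)\,dt\right].
\end{align}
These terms are finite. Adding the first to $v_j$ and subtracting the last proves the
remaining identity.

\section{Proof of Lemma \ref{lem:rand}}\label{app:rand}
Let $\theta$ be the right side of \eqref{eq:rand} and let $\bm\psi$ be the distribution of
$J$. Define
\begin{align}
 K(w)=\E[P(w+Z)],\qquad
 u_j(w)=\E\left[\int_{D'}^{D'+w+Y+D''}r_j(t)\,dt\right]-\theta(w+b).
\end{align}
Each $K(w)$ has positive entries, so balance implies that $\bm\psi$ is positive. Put
$\bar K_{j,k}=\E[K_{j,k}(H)\mid J=j]$ and $\bar u_j=\E[u_j(H)\mid J=j]$. Then $\bar K$ is
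irreducible, $\bm\psi\bar K=\bm\psi$ and $\sum_j\psi_j\bar u_j=0$. Therefore, the Poisson
equation $\bm h=\bar{\bm u}+\bar K\bm h$ has a solution. An integrable random variable is
at least its mean with positive probability. Thus, for each $j$, there is a finite
$w_j\in[0,W_{max}]$ with
\begin{align}
 u_j(w_j)+\sum_kK_{j,k}(w_j)h_k\ge h_j .
\end{align}
Let $\bm\phi^*$ be the stationary distribution of the samples under the delay-independent
policy $(w_j)$. We multiply by $\phi^*_j$ and sum over $j$. The terms containing $\bm h$
cancel, which leaves $\sum_j\phi^*_ju_j(w_j)\ge0$. By \eqref{eq:mbf}, this policy has MBF
at least $\theta$.

\section{Proof of Lemma \ref{lem:shift}}\label{app:shift}
The pair $(J,H)$ is independent of $(D',Y,D'')$. Given $(I,D,J)$, the wait $H$ is fixed,
and the source after time $D-d_0$ is a copy of the chain started from $J$. Hence,
\begin{align}
 \E[P_{J,k}(D'+H+Y)]&=\Pp\big(X(T+D'-d_0)=k\big)=\E[P_{X(T),k}(D'-d_0)]\nonumber\\
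 &=\E[P_{I,k}(D-d_0)]=\Pp(J=k).
\end{align}
The third equality holds because $(X(T),D')$ and $(I,D)$ have the same distribution. The
pair is therefore balanced. Since $H+Y+D''=L$ and $\E[H]+b=\E[T]$, Lemma~\ref{lem:rand}
gives \eqref{eq:shift}.

\section{Proof of Theorem \ref{thm:two}}\label{app:two}
Fix a policy $W$, let $J=X(D)$, and put $\eps_i=1-r_i$. Define
\begin{align}
 N=\E\left[\int_D^{D+L}\eps_I(t)\,dt\right],\qquad
 N'=\E\left[\int_{D'}^{D'+L}\eps_J(t)\,dt\right].
\end{align}
By \eqref{eq:mbf}, $1-\Delta(W)=N/\E[T]$. By Lemma~\ref{lem:shift} with $d_0=0$,
$1-\Ddi\le N'/\E[T]$. Since $W$ is arbitrary, it suffices to show that $N'\le CN$.

\emph{Part (a).} The MAP errors satisfy
\begin{align}
 \sum_jP_{i,j}(s)\eps_j(t)\le\eps_i(s+t)\le\eps_i(s)+\sum_jP_{i,j}(s)\eps_j(t).
 \label{eq:mapineq}
\end{align}
The left inequality follows from
$\max_k\sum_jP_{i,j}(s)P_{j,k}(t)\le\sum_jP_{i,j}(s)r_j(t)$. For the right one, let $j^*$
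maximize $P_{i,j}(s)$. Then
$r_i(s+t)\ge P_{i,j^*}(s)r_{j^*}(t)=1-\eps_i(s)-P_{i,j^*}(s)\eps_{j^*}(t)$.

We condition on $I$ and the delays, and apply the left inequality with $s=D$. This gives
\begin{align}
 N'\le\E\left[\int_{D+D'}^{T+D'}\eps_I(t)\,dt\right]
 +\E\left[\int_0^{D''}\eps_I(T+u+D')\,du\right]. \label{eq:split}
\end{align}
Applying the right inequality and then the left one, we get
\begin{align}
 \eps_I(T+u+D')&\le\eps_I(T+u)+\sum_kP_{I,k}(T)\sum_jP_{k,j}(u)\eps_j(D')\nonumber\\
 &\le\eps_I(T+u)+\sum_kP_{I,k}(T)\eps_k(u+D').
\end{align}
Now, $(I,T)$ is independent of $(D',D'')$, and $\E[P_{I,k}(T)]=\phi_k$. Hence, the last
sum contributes
\begin{align}
 \sum_k\phi_k\,\E\left[\int_{D'}^{D'+D''}\eps_k(t)\,dt\right]
 =\E\left[\int_D^{D+D'}\eps_I(t)\,dt\right]
\end{align}
to \eqref{eq:split}. Joining this integral with the first one in \eqref{eq:split} yields
\begin{align}
 N'\le\E\left[\int_D^{T+D'}\eps_I(t)\,dt\right]
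 +\E\left[\int_T^{T+D''}\eps_I(t)\,dt\right].
\end{align}
Since $D+L=T+D''$ and $T\ge D$, the first term equals $N$ and the second is at most $N$.

\emph{Part (b).} Under the martingale estimator, we count freshness only on the event
$J=I$. This gives
\begin{align}
 N'\le\E\left[\int_0^L\big(1-r_I(D)\,r_I(D'+u)\big)\,du\right]. \label{eq:martbound}
\end{align}
The integrand is at most $\eps_I(D)+\eps_I(D'+u)$. For a reversible chain, the spectral
theorem writes $P_{i,i}(t)$ as a convex combination of functions $e^{-\lambda t}$ with
$\lambda\ge0$. Thus, $\eps_i$ is non-decreasing and concave.

For $u\in[0,D'']$, we use $\eps_I(D)\le\eps_I(D+u)$. Since $(I,D',D'')$ and $(I,D,D'')$
have the same distribution, this range contributes at most
$2\E[\int_D^{D+D''}\eps_I(t)\,dt]$. For $u=D''+v$ with $v\in[0,M]$, monotonicity and then
concavity give
\begin{align}
 \eps_I(D)+\eps_I(D'+D''+v)&\le\eps_I(D+v)+\eps_I(D+v+D'+D'')\nonumber\\
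 &\le\eps_I(D+D'+v)+\eps_I(D+D''+v).
\end{align}
Both $D'$ and $D''$ are independent of $(I,D,M)$, so this range contributes at most
$2\E[\int_{D+D''}^{D+L}\eps_I(t)\,dt]$. The two contributions sum to $2N$.

\emph{Part (c).} Fix a state $i$, drop it from the notation, and put
$f(s,\ell)=\int_s^{s+\ell}\eps(t)\,dt$. We use three classical inequalities
\cite{kingman},
\begin{align}
 r(s+t)\ge r(s)r(t),\qquad \eps(s+u)\ge r(u)\eps(s),\qquad
 \int_t^{t+\ell}r(u)\,du\le\int_0^\ell r(u)\,du. \label{eq:kingman}
\end{align}
The first two follow by requiring the chain to be in state $i$ at the intermediate time.
The third follows from the strong Markov property at the first visit to $i$ from time $t$
on. It is equivalent to $f(0,\ell)\le f(t,\ell)$. Applying the first, third and second
inequalities in this order,
\begin{align}
 f(s+t,\ell)\le\int_0^\ell\big(1-r(s)r(t+u)\big)\,du
 =f(t,\ell)+\eps(s)\int_t^{t+\ell}r(u)\,du\le f(t,\ell)+f(s,\ell). \label{eq:sub}
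\end{align}
Now take $i=I$, so that $N=\E[f(D,L)]$. By \eqref{eq:martbound} and \eqref{eq:sub},
$N'\le N+\E[f(D',L)]$. By \eqref{eq:sub} again,
\begin{align}
 f(D',L)=f(D',D'')+f(D'+D'',M)\le f(D',D'')+f(D',M)+f(D'',M).
\end{align}
The first term has mean $\E[f(D,D'')]\le N$. The other two have equal means, and
$f(D'',M)\le f(0,L)\le f(D,L)$. Hence, $N'\le4N$.

\section{Proof of Theorem \ref{thm:mart}}\label{app:mart}
Fix a policy $W$ and write $\Delta=\Delta(W)$. Define
\begin{align}
 \omega_i(t)=\Pp(D\le t<D+L\mid I=i), \label{eq:omega}
\end{align}
and put $g_i=\int_0^\infty P_{i,i}(t)\omega_i(t)\,dt$ and $c_i=\E[T\mid I=i]\ge b$. Then
$\sum_i\phi_ig_i=\Delta\,\E[T]$ and $\sum_i\phi_ic_i=\E[T]$.

Let $\mathcal G=\{i:g_i\ge\Delta c_i/2\}$. The states outside $\mathcal G$ contribute at
most $\Delta\,\E[T]/2$ to $\sum_i\phi_ig_i$. Moreover, Lemma~\ref{lem:occ} with $a=0$
gives $\phi_ig_i\le\pi_i\E[T]$. Therefore,
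\begin{align}
 \pi(\mathcal G)\ge\Delta/2. \label{eq:piG}
\end{align}

We now construct a randomized delay-independent policy. Let $T_i$ have the distribution of
$T$ given $I=i$, and let $Z_1,Z_2,\dots$ be copies of $Z$. These variables are independent
of each other and of the actual delays. Put $n_i=\lceil T_i/b\rceil+2$ for
$i\in\mathcal G$, and $n_i=1$ otherwise. After a reply with state $i$, the monitor waits
\begin{align}
 H_i=n_ib+Z_1+\dots+Z_{n_i-1}.
\end{align}
The time between samples is then a sum of $n_i$ independent copies of $b+Z$. Its mean is
$2b\,\E[n_i]$, and the sampled chain has transition probabilities
$\E[(K^{n_i})_{i,j}]$, where $K=\E[P(b+Z)]$. Let $\bm\psi$ be the stationary distribution
of this chain. With an independent $J\sim\bm\psi$, the pair $(J,H_J)$ is balanced.

Let $i\in\mathcal G$, so that $H_i\ge T_i+2b$. A sample with state $i$ is in use at age $t$
with probability $\Pp(D'\le t<D'+H_i+Y+D'')$. For $t<2b$, this equals
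$F^D(t)\ge\omega_i(t)$. For $t\ge2b$, it is at least
$\Pp(D'\le2b)\,\Pp(T_i+D''>t)\ge\omega_i(t)/2$, by Markov's inequality. Also,
$2b\,\E[n_i]\le2(c_i+3b)\le8c_i$. Hence, the expected fresh time earned by this sample is
at least
\begin{align}
 \frac{g_i}2\ge\frac{\Delta c_i}4\ge\frac\Delta{32}\cdot2b\,\E[n_i].
\end{align}
Lemma~\ref{lem:rand} now gives
\begin{align}
 \Ddi\ge\frac\Delta{32}\cdot
 \frac{\sum_{i\in\mathcal G}\psi_i\E[n_i]}{\sum_i\psi_i\E[n_i]}. \label{eq:share}
\end{align}

To bound the last fraction, define
$v_j=\sum_i\psi_i\,\E[\sum_{l=0}^{n_i-1}(K^l)_{i,j}]$. The sum in $\bm vK-\bm v$
telescopes, and it vanishes because $\bm\psi$ is stationary. The matrix $K$ is positive and
$\bm\pi K=\bm\pi$, so $\bm v=(\sum_i\psi_i\E[n_i])\bm\pi$. A state $i\notin\mathcal G$ has
$n_i=1$ and contributes nothing to $\sum_{j\in\mathcal G}v_j$. Thus,
$\sum_{j\in\mathcal G}v_j\le\sum_{i\in\mathcal G}\psi_i\E[n_i]$, and the fraction in
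\eqref{eq:share} is at least $\pi(\mathcal G)$. With \eqref{eq:piG}, we get
$\Ddi\ge\Delta^2/64$. Taking the supremum over $W$ completes the proof.

\section{Proof of Theorem \ref{thm:map}}\label{app:map}
Fix a policy $W$ and write $\Delta=\Delta(W)>0$. It suffices to prove each bound with
$\Delta$ in place of $\Dopt$. With $\omega_i$ as in \eqref{eq:omega}, define
\begin{align}
 R(s,t)=\frac1{\E[T]}\sum_i\phi_i\int_s^tr_i(u)\omega_i(u)\,du,\qquad
 p(a)=\sum_j\pi_jr_j(a),\qquad \eta(a)=\frac{\E[(a-D)^+]}b .
\end{align}
Here, $R(s,t)$ is the freshness earned at ages between $s$ and $t$, and we set it to zero
if $s>t$. We have $\Delta=R(0,\infty)$. The function $\eta$ is continuous and
non-decreasing, with $\eta(0)=0$ and $\eta(2b)\ge1$. The left inequality in
\eqref{eq:mapineq} can be written as
\begin{align}
 r_i(u+a)\le\sum_jP_{i,j}(u)r_j(a). \label{eq:later}
\end{align}
Averaging over $\bm\pi$ shows that $p$ is non-increasing. We will use four estimates,
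\begin{align}
 R(0,a)&\le\eta(a), \label{eq:e1}\\
 R(a,\infty)&\le p(a), \label{eq:e2}\\
 \frac1{\E[T]}\sum_i\phi_i\int_a^mr_i(t)\,dt&\le2p(a)
 &&\text{if $a\le m$ and $\Pp(D\ge m)\ge1/2$}, \label{eq:e3}\\
 p(a)\eta(a)&\le3\Ddi &&\text{if $a\le2b$}. \label{eq:e4}
\end{align}
Estimate \eqref{eq:e1} follows from $r_i\le1$, $\omega_i\le F^D$ and $\E[T]\ge b$. For
\eqref{eq:e2}, note that an age $t\ge a$ in $[D,T+D'']$ satisfies
$(D-a)^+\le t-a\le T+(D''-a)^+$. We apply \eqref{eq:later} with $u=t-a$, and then
Lemma~\ref{lem:occ}. For \eqref{eq:e3}, we have $T\ge D$ with $D$ independent of $I$.
Lemma~\ref{lem:occ} thus gives $\sum_i\phi_i\int_0^mP_{i,j}(u)\,du\le2\pi_j\E[T]$, and we
apply \eqref{eq:later} again. For \eqref{eq:e4}, the constant wait $a$ is admissible and
has $\bm\phi=\bm\pi$. Counting only ages below $a$, its MBF is at least
$p(a)\E[(a-D)^+]/(a+b)\ge p(a)\eta(a)/3$.

\emph{Part (a).} Choose $a\le2b$ with $\eta(a)=\Delta/2$. Then
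$\Delta\le\eta(a)+p(a)\le\Delta/2+6\Ddi/\Delta$, which gives $\Ddi\ge\Delta^2/12$.

\emph{Part (b).} Let $V=D'-d_0$ and
$\omega'_i(t)=\Pp(D+V\le t<D+V+L\mid I=i)$. Lemma~\ref{lem:shift}, together with
\eqref{eq:later} for $u=D-d_0$, gives
\begin{align}
 \Ddi\ge\frac1{\E[T]}\sum_i\phi_i\int_0^\infty r_i(t)\omega'_i(t)\,dt. \label{eq:lag}
\end{align}
Put $q=\sqrt\Delta/4$. If $\Pp(V=0)\ge q$, then $\omega'_i\ge q\omega_i$, so
$\Ddi\ge q\Delta$ and we are done. Otherwise, since $F^D$ is continuous on $[d_0,\infty)$,
there is $s>0$ with $\Pp(V\le s)=q$. Let $m=d_0+2s$. Concavity gives
$F^D(m)\le2q\le1/2$.

Fix $t\ge m$, and let all probabilities be conditional on $I=i$. Since $V$ is independent
of $(D,L)$,
\begin{align}
 \omega'_i(t)\ge\Pp(V\le s,\ D\le t-s,\ t<D+L)=q\,\Pp(D\le t-s,\ t<D+L).
\end{align}
Since $L\ge D''$, we also have
\begin{align}
 \omega'_i(t)\ge\Pp(V\le s,\ t-2s<D\le t-s,\ D''>2s)\ge\frac q2\,\Pp(t-s<D\le t),
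\end{align}
where the last step uses concavity and $t-2s\ge d_0$. Together, these show that
$\omega_i(t)\le3\omega'_i(t)/q$. By \eqref{eq:lag}, $R(m,\infty)\le3\Ddi/q$.

Choose $a\le2b$ with $\eta(a)=\Delta/3$. For $t\le m$, we have
$\omega_i(t)\le F^D(m)\le2q$. Hence, \eqref{eq:e3} and \eqref{eq:e4} give
$R(a,m)\le4qp(a)\le36q\Ddi/\Delta$. Adding the three ranges of ages,
\begin{align}
 \Delta\le\frac\Delta3+\frac{36q\Ddi}\Delta+\frac{3\Ddi}q
 =\frac\Delta3+\frac{21\Ddi}{\sqrt\Delta}.
\end{align}
Therefore, $\Ddi\ge2\Delta^{3/2}/63\ge\Delta^{3/2}/32$.

\emph{Part (c).} Let $\beta=Bb$, let $m$ be a median of $D$, and choose $a_0\le2b$ with
$\eta(a_0)=\Delta/2$. By Markov's inequality, $m\le2b$. The density bound implies
$\eta(a)=b^{-1}\int_0^aF^D(t)\,dt\ge F^D(a)^2/(2\beta)$. Thus, \eqref{eq:e4} gives
\begin{align}
 p(a)\le\frac{6\Ddi}{\max\{\Delta,F^D(a)^2/\beta\}},\qquad a_0\le a\le2b. \label{eq:pa}
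\end{align}
A reply with delay $d\le m$ contributes to $R(a_0,m)$ only at ages between
$\max\{a_0,d\}$ and $m$. We apply \eqref{eq:e3} for each $d$, and use the fact that
$F^D(D)$ is uniform on $[0,1]$, to get
\begin{align}
 R(a_0,m)\le2\,\E\big[p(\max\{a_0,D\});\,D\le m\big]
 \le12\Ddi\int_0^\infty\frac{du}{\max\{\Delta,u^2/\beta\}}=24\Ddi\sqrt{\beta/\Delta}.
\end{align}
Let $a_1=\max\{a_0,m\}$. Since $\max\{\Delta,1/(4\beta)\}\ge\sqrt{\Delta/(4\beta)}$,
estimates \eqref{eq:e2} and \eqref{eq:pa} give
$R(a_1,\infty)\le12\Ddi\sqrt{\beta/\Delta}$. With \eqref{eq:e1}, we obtain
$\Delta\le\Delta/2+36\Ddi\sqrt{\beta/\Delta}$, which is the claim.

\section{Proof of Theorem \ref{thm:ex}}\label{app:ex}
Let $\mathcal A$ be the set of states with phase $0$. Then
$\pi(\mathcal A)=\delta/(1+\delta)\le\delta$.

\emph{Lower bounds on $\Dopt$.} Put $\tau_0=2+\delta$ and $\tau_l=(n+1-l)/n+1+\delta$ for
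$l\ge1$. We use the policy $W((k,l),d)=(\tau_l-d)^+\le5/2$, for which $\E[T]\le7/2$. If
$D\le1$, the next sample is taken exactly $\tau_l$ time units after the current one.

Start the source in phase $l\ge1$. Let $\sigma$ be the total time spent outside
$\mathcal A$ before the second entry into $\mathcal A$. It has mean $\tau_l-\delta$ and
variance at most $2/n$. Let $\xi_1,\xi_2,\dots$ be the successive holding times in
$\mathcal A$, which are independent of $\sigma$. The source is in $\mathcal A$ at time
$\tau_l$ if $\xi_1\le\tau_l-\sigma<\xi_1+\xi_2$. As $n\to\infty$, the probability of this
event tends to $\Pp(\xi_1\le\delta<\xi_1+\xi_2)=1/e$, uniformly in $l$. From phase $0$,
there is one additional holding time, and the limit is
$\Pp(\xi_1+\xi_2\le\delta<\xi_1+\xi_2+\xi_3)=1/(2e)$. Since $(1-1/e)/(2e)>1/9$, every row
of $\tilde P$ gives $\mathcal A$ probability at least $1/9$ for large $n$. Hence,
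\begin{align}
 \phi(\mathcal A)/\E[T]\ge1/32. \label{eq:rate}
\end{align}

Now let $I\in\mathcal A$. This sample is in use at least over the ages $[D,2+\delta]$. In
case (a), consider the following independent events: $D\le1/2$; the first holding time is
at most $\delta$; the next pass through the clock takes a time in $[1/2,3/2]$; the letter
is kept; and the next holding time is at least $\delta$. When all of them occur, the
estimate is correct for at least $\delta$ time units. Their joint probability tends to
$(1-e^{-1/2})(1-e^{-1})/(2e)>1/25$. With \eqref{eq:rate}, this gives $\Dopt\ge\delta/800$
for large $n$.

In case (b), we have $r_I(t)\ge e^{-t/\delta}$. The expected fresh time is thus at least
\begin{align}
 \Pp(D\le\delta)\int_\delta^{2\delta}e^{-t/\delta}\,dt
 \ge\frac{3\delta}4\,(e^{-1}-e^{-2})\,\delta\ge\frac{\delta^2}6.
\end{align}
With \eqref{eq:rate}, this gives $\Dopt\ge\delta^2/200$.

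\emph{Upper bounds on $\Ddi$ and $\Dsi$.} We first show that every policy in either class
satisfies
\begin{align}
 \phi_j/\E[T]\le\pi_j\qquad\text{for all }j. \label{eq:pasta}
\end{align}
For a state-independent policy, $\bm\phi=\bm\pi$ and $\E[T]\ge1$. For a delay-independent
policy, we use the fact that $e^{-u}$ is both the density and the tail probability of $D$.
By Lemma~\ref{lem:occ},
\begin{align}
 \phi_j=\E\left[\int_0^\infty e^{-u}P_{I,j}(W_I+u)\,du\right]
 =\E\left[\int_{W_I}^{W_I+D}P_{I,j}(t)\,dt\right]\le\pi_j\E[T].
\end{align}

Let $P^\circ_{j,k}(t)$ be the probability that the chain, started from $j$, is in state $k$
at time $t$ and has not yet redrawn its letter. Define $r^\circ_j$ from $P^\circ$ in the
same way as $r_j$ is defined from $P$. The letter is uniform after a redraw, so
$r_j\le r^\circ_j+1/n$. By \eqref{eq:mbf} and \eqref{eq:pasta},
\begin{align}
 \max\{\Ddi,\Dsi\}\le\frac1n+\sum_j\pi_j\,\E\left[\int_D^\infty r^\circ_j(t)\,dt\right].
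 \label{eq:upper}
\end{align}

In case (a), the expected number of visits to $j$ before the first redraw is $2$. Thus,
$\int_0^\infty r^\circ_j(t)\,dt$ equals $2\delta$ for $j\in\mathcal A$ and $2/n$ otherwise.
The right side of \eqref{eq:upper} is at most $2\delta^2+3/n$, which is below $3\delta^2$
for large $n$.

In case (b), every transition $n\to0$ is a redraw. Therefore,
\begin{align}
 r^\circ_j(t)\le e^{-t/\delta}\,\mathbf 1\{j\in\mathcal A\}
 +\max_{k\notin\mathcal A}P^\circ_{j,k}(t).
\end{align}
Since $\E[\int_D^\infty e^{-t/\delta}dt]=\delta^2/(1+\delta)$, the first term contributes
at most $\delta^3$ to \eqref{eq:upper}. For $j\notin\mathcal A$, the second term is at most
$\mu(nt)$, where $\mu(\lambda)=\max_{0\le m<n}e^{-\lambda}\lambda^m/m!$. Stirling's
inequality at the mode of the Poisson distribution gives $\mu(\lambda)\le\lambda^{-1/2}$.
For $\lambda\ge n$, the maximum is attained at $m=n-1$, and this term has integral at most
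one. Hence,
\begin{align}
 \int_0^\infty\mu(nt)\,dt\le\frac{2\sqrt n+1}n\le\frac3{\sqrt n}.
\end{align}
For $j\in\mathcal A$, the second term is at most $\E[\mu(n(t-\xi_1));\,\xi_1\le t]$, which
has the same integral. The right side of \eqref{eq:upper} is thus at most
$\delta^3+4/\sqrt n$, which is below $2\delta^3$ for large $n$.

\section{Proof of Proposition \ref{prop:slot}}\label{app:slot}
The state consists of a bit and a phase $l\in\{0,1,2\}$. The phase increases by one modulo
$3$ in each slot, and the bit is redrawn uniformly whenever phase $0$ is entered. The MAP
estimator always knows the phase. Consider a period that begins in slot $t$. Let $t+U$ be
the first sampling slot from $t$ on, and let $D$ be the delay of that sample. The new bit
is unknown for $\min\{3,U+D\}$ slots of the period, and it is known in the remaining slots.
This number, and the estimates in those slots, are independent of the new bit. Hence, the
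error probability is the long-run average of $\E[\min\{3,U+D\}]/6$.

Every policy thus has error at least $\E[D]/6=1/12$. Equality holds for the policy that
chooses $W\in\{0,1,2\}$ with $l+d+W+2\equiv0\pmod3$, since it has $U=0$ in steady state.

Now consider a delay-independent policy. A sample in slot $s$, with wait $w$, is followed
by a sample in slot $s+w+2$ or $s+w+3$. These two slots are equally likely given the
history up to the taking of the sample. Consider the first sample with $s+w+2\ge t-1$. It
is taken before slot $t$, and the next sample falls in slot $t$ with probability at most
$1/2$. If it falls in slot $t-1$ instead, then the one after it comes later than $t$,
because $Y=2$. Therefore, $\Pp(U\ge1)\ge1/2$, and
\begin{align}
 \E[\min\{3,U+D\}]\ge\Pp(U\ge1)+\E[D]\ge1.
\end{align}
The error is thus at least $1/6$. The waits $1,0,2$ for the phases $0,1,2$ make $U$ uniform
on $\{0,1\}$ in steady state, and they attain this value.

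\end{document}
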